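\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\RH}{\hat R_{\mathrm{H}}}
\newcommand{\RS}{\hat R_{\mathrm{Sep}}}

\title{A short proof of variance domination for hybrid estimation\\ of the risk ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider randomized trials in which predictions from external models are used to estimate the risk ratio more precisely. Mezger, Kr\"uger and Hahn showed that their direct hybrid estimator is asymptotically normal, with a limiting variance at most that of each estimator it combines. In this article, we give a simpler proof under the same assumptions. The estimation error is exactly the sample mean of one random function, and this function lies in a finite-dimensional space that is independent of the trial. A single Cauchy--Schwarz inequality in that space accounts for the fitted outcome regression, the random denominators and the estimated weights together. The argument needs no asymptotic expansion of the individual estimators, no delta method and no multivariate central limit theorem. It also covers cross-fitting and the componentwise hybrid estimator.
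\end{abstract}

\section{Introduction}
\label{sec:introduction}
Outcome predictions learned outside a randomized trial can make its analysis more precise. Since their quality is rarely known in advance, one wants a guarantee that poor predictions do no harm.

\citet{Bartolomeis2025} obtained such a guarantee for the average treatment effect by combining several augmented inverse probability weighting (AIPW) estimators with estimated minimum-variance weights. \citet[Theorem~1]{Mezger2026} established its counterpart for the risk ratio. Their proof builds the limit in stages. It expands the two treatment-specific risk estimators, passes to each ratio by the delta method, derives the joint normal limit of the ratios, and then replaces the estimated weights by their limit. The outcome regression, the ratio and the weights each leave a remainder that needs its own argument.

In this work, we prove the same theorem with one remainder. We write the scaled error of the final estimator as $\G_n\hat\phi$, the empirical process evaluated at a single random function. The trial data enter $\hat\phi$ only through finitely many linear coefficients. On the space in which those coefficients act, $\G_n$ is a linear functional whose norm is bounded in probability. It is therefore enough to check that $\hat\phi$ converges in $L^2$, which only requires consistency of its ingredients. The theorems below are those of \citet{Mezger2026}; the contribution is this route to them.

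The tools come from three lines of earlier work. The first is estimation of ratios: centring a numerator by the true ratio times the denominator is the device of \citet{Fieller1954}, and ratios of the AIPW estimators of \citet{Robins1994} are studied by \citet{Boughdiri2025}. The second is the combination of estimators \citep{Bates1969}. Here the closest work is \citet{Lavancier2016}, who bound the distance to the oracle combination by a small factor times the standardized error of the candidates, leaving the candidates to be analysed separately. Our last step, the variance comparison, is a case of their identity~(10). The third is empirical process theory. Lemma~\ref{lem:span} is a standard bound for linear spaces \citep{Massart2007,Koltchinskii2011}, and we use it as an elementary substitute for Lemma~19.24 of \citet{Vaart1998}. Conditioning on the training data is the usual sample-splitting argument \citep{Schick1986,Chernozhukov2018}. We prove each of these tools in the form in which it is needed.

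\section{Risk ratio estimation}
\label{sec:riskratio}

\subsection{Setting and target parameter}
The trial consists of independent observations $Z_1,\ldots,Z_n$ from the law $P$ of $Z=(X,A,Y)$. Here $X\in\R^d$ is a covariate vector, $A\in\{0,1\}$ is the treatment, and $Y=Y(A)$ for binary potential outcomes $Y(0)$ and $Y(1)$.

\begin{assumption}[Identification]
\label{ass:randomization}
Treatment is assigned independently of $\{X,Y(0),Y(1)\}$, with known probabilities $\pi_a=\Prob(A=a)>0$ $(a=0,1)$.
\end{assumption}

With $p_a=\E\{Y(a)\}$ and $p_0>0$, the target is $R=p_1/p_0$. For a function $u$ of one observation, put
\[
Pu=\int u\,dP,\qquad \|u\|=(Pu^2)^{1/2},\qquad
\G_nu=\frac1{\sqrt n}\sum_{i=1}^n\{u(Z_i)-Pu\}.
\]
If $u$ depends on the data, these integrals are over its argument only. In particular, $P$ and $\G_n$ remain linear when the coefficients are random. A prediction function $h:\R^d\times\{0,1\}\to\R$ is called square-integrable if $\|h(\cdot,a)\|<\infty$ for both $a$.

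\begin{assumption}[Nuisance convergence]
\label{ass:nuisance}
The prediction function $\hat h$ is fitted to auxiliary data independent of the trial, and $\|\hat h(\cdot,a)-h^\dagger(\cdot,a)\|\to_P0$ $(a=0,1)$ for some fixed square-integrable $h^\dagger$.
\end{assumption}

Stochastic limits refer to the joint law of all data. No rate is assumed, and $h^\dagger$ may be misspecified. We take $\hat h$ to be square-integrable, replacing it by $h^\dagger$ on the event of vanishing probability where it is not.

\subsection{AIPW estimation of the treatment-specific risks}
Let $W_a=\mathbb I(A=a)/\pi_a$. For square-integrable $h$, the AIPW score and risk estimator are
\[
\psi_a^h(Z)=W_aY+(1-W_a)h(X,a),\qquad
\hat p_a(h)=\frac1n\sum_{i=1}^n\psi_a^h(Z_i)\qquad(a=0,1).
\]
The variable $W_a$ has mean one and is independent of $\{X,Y(a)\}$. Moreover, $W_aY=W_aY(a)$ and $|1-W_a|\le1/\pi_a$. Hence, for all square-integrable $h$ and $h'$,
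\begin{equation}
\label{eq:score}
P\psi_a^h=p_a,\qquad
\|\psi_a^h-\psi_a^{h'}\|\le\pi_a^{-1}\|h(\cdot,a)-h'(\cdot,a)\|.
\end{equation}
Linear combinations of scores are controlled by the following bound.

\begin{lemma}[Finite-dimensional bound]
\label{lem:span}
Let $S$ be the linear span of $r$ square-integrable functions, which may be random but are jointly independent of $(Z_1,\ldots,Z_n)$. There is a random variable $T_n\ge0$ with $\E(T_n^2)\le r$ such that, almost surely,
\[
|\G_nu|\le T_n\|u\|\qquad\text{for all }u\in S.
\]
\end{lemma}

The inequality holds for all $u$ at once, so $u$ may be chosen after seeing the trial data. For fixed $r$, Markov's inequality gives $T_n=O_P(1)$, even if $S$ changes with $n$.

\subsection{Direct hybrid RR-AIPW estimation}
Let $f_1,\ldots,f_k$ be square-integrable external prediction functions that do not depend on $n$ or on the trial. With $m=k+1$, list the candidates and their limits as
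\[
(\hat g_1,\ldots,\hat g_m)=(\hat h,f_1,\ldots,f_k),\qquad
(g_1,\ldots,g_m)=(h^\dagger,f_1,\ldots,f_k).
\]
Each candidate gives a risk ratio AIPW (RR-AIPW) estimator $\hat p_1(\hat g_\ell)/\hat p_0(\hat g_\ell)$. Define
\[
\phi_\ell=\frac{\psi_1^{g_\ell}-R\psi_0^{g_\ell}}{p_0}
=\frac{\psi_1^{g_\ell}-p_1}{p_0}-\frac{p_1}{p_0^2}(\psi_0^{g_\ell}-p_0)
\qquad(\ell=1,\ldots,m).
\]
These functions have mean zero by eq.~\eqref{eq:score}; let $\Omega$ be their covariance matrix. Given an estimator $\hat\Omega$, put $\hat\Omega_{\rm reg}=\hat\Omega+n^{-1/2}m^{-1}\operatorname{tr}(\hat\Omega)I_m$. The oracle weights, the estimated weights and the direct hybrid estimator are
\begin{equation}
\label{eq:hybrid}
\lambda^*=\frac{\Omega^{-1}\one}{\one^\T\Omega^{-1}\one},\qquad
\hat\lambda=\frac{\hat\Omega_{\rm reg}^{-1}\one}{\one^\T\hat\Omega_{\rm reg}^{-1}\one},\qquad
\RH=\sum_{\ell=1}^m\hat\lambda_\ell\,\frac{\hat p_1(\hat g_\ell)}{\hat p_0(\hat g_\ell)}.
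\end{equation}
Both weight vectors sum to one, and their entries may be negative. An estimator may be given any value when its formula is undefined.

\begin{theorem}[Direct hybrid RR-AIPW estimator]
\label{thm:direct}
Under Assumptions~\ref{ass:randomization} and~\ref{ass:nuisance}, if $\Omega$ is nonsingular and $\hat\Omega\to_P\Omega$, then
\[
\sqrt n(\RH-R)\rightsquigarrow N\{0,(\lambda^*)^\T\Omega\lambda^*\},
\qquad
(\lambda^*)^\T\Omega\lambda^*\le\Omega_{\ell\ell}\quad(\ell=1,\ldots,k+1).
\]
\end{theorem}

This is Theorem~1 of \citet{Mezger2026}. They take $\hat\Omega$ to be a sample covariance matrix of estimated influence functions, and its consistency is a hypothesis of their theorem as well. The proof is in Appendix~\ref{app:direct}, and Appendix~\ref{app:crossfit} treats a cross-fitted $\hat h$.

\subsection{Componentwise hybrid RR-AIPW estimation}
The second estimator of \citet{Mezger2026} uses one weight vector for the risk difference $\theta=p_1-p_0$ and another for $p_0$. Let $\Sigma_\theta$ and $\Sigma_0$ be the covariance matrices of the vectors $(\psi_1^{g_\ell}-\psi_0^{g_\ell})_{\ell\le m}$ and $(\psi_0^{g_\ell})_{\ell\le m}$, and let $\Sigma_{\theta0}$ be their cross-covariance matrix. Define $\lambda_\theta^*,\hat\lambda_\theta$ as in eq.~\eqref{eq:hybrid}, using $\Sigma_\theta$ and an estimator $\hat\Sigma_\theta$ in place of $\Omega$ and $\hat\Omega$. Define $\lambda_0^*,\hat\lambda_0$ likewise, and set
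\[
\hat D=\sum_{\ell=1}^m\hat\lambda_{0\ell}\,\hat p_0(\hat g_\ell),\qquad
\RS=1+\frac1{\hat D}\sum_{\ell=1}^m\hat\lambda_{\theta\ell}\{\hat p_1(\hat g_\ell)-\hat p_0(\hat g_\ell)\}.
\]
The same argument yields their Theorem~2.

\begin{theorem}[Componentwise hybrid RR-AIPW estimator]
\label{thm:separate}
Under Assumptions~\ref{ass:randomization} and~\ref{ass:nuisance}, if $\Sigma_\theta$ and $\Sigma_0$ are nonsingular, $\hat\Sigma_\theta\to_P\Sigma_\theta$ and $\hat\Sigma_0\to_P\Sigma_0$, then $\sqrt n(\RS-R)\rightsquigarrow N(0,V_{\rm sep})$, where
\[
V_{\rm sep}=\frac{(\lambda_\theta^*)^\T\Sigma_\theta\lambda_\theta^*}{p_0^2}
+\frac{\theta^2(\lambda_0^*)^\T\Sigma_0\lambda_0^*}{p_0^4}
-\frac{2\theta(\lambda_\theta^*)^\T\Sigma_{\theta0}\lambda_0^*}{p_0^3}.
\]
\end{theorem}

\section{Discussion}
Fitting the outcome regression, dividing by an estimated risk and estimating the weights all have the same effect: each moves a function a short distance within one space of bounded dimension. Treating them together removes the joint expansion of the risks and the delta-method result for the ratios, which are Lemma~1 and Proposition~2 of \citet{Mezger2026}, along with the joint limit of the candidates. What we retain from their proof is unbiasedness of the scores, conditioning on the auxiliary data and consistency of the weights. The only limit law we use is the central limit theorem for one fixed real-valued function.

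The derivation of the normal limit uses nothing about $\hat\lambda$ except that it sums to one and converges in probability to a constant vector. Taking it to be the $\ell$th coordinate vector shows that the $\ell$th candidate is asymptotically normal with variance $\Omega_{\ell\ell}$. The single-model result, on which the earlier proof depends, is thus a special case of the present argument.

\appendix
\section{Proofs}

\subsection{The finite-dimensional bound}
\begin{proof}[Proof of Lemma~\ref{lem:span}]
Condition on the spanning functions. Gram--Schmidt gives an orthonormal basis $e_1,\ldots,e_s$ of $S$ in $L^2(P)$, with $s\le r$. Put $T_n^2=\sum_j(\G_ne_j)^2$. The $j$th term has conditional expectation $Pe_j^2-(Pe_j)^2\le1$, so $\E(T_n^2)\le r$. For $u=\sum_jc_je_j$, Cauchy--Schwarz gives
\[
|\G_nu|=\Bigl|\sum_jc_j\G_ne_j\Bigr|\le T_n\Bigl(\sum_jc_j^2\Bigr)^{1/2}=T_n\|u\|.
\]
The spanning functions, and hence all $u\in S$, agree with their basis expansions outside a single $P$-null set, which almost surely contains no $Z_i$. The bound therefore holds simultaneously over $S$.
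\end{proof}

\subsection{The direct hybrid RR-AIPW estimator}
\label{app:direct}
\begin{proof}[Proof of Theorem~\ref{thm:direct}]
Apply Lemma~\ref{lem:span} to the span $S$ of the $2m+2$ scores $\psi_a^h$ with $a\in\{0,1\}$ and $h\in\{\hat h,g_1,\ldots,g_m\}$, so that $T_n=O_P(1)$. We have
\begin{equation}
\label{eq:consistency}
\hat\lambda\to_P\lambda^*,\qquad
\|\psi_a^{\hat g_\ell}-\psi_a^{g_\ell}\|\to_P0,\qquad
|\hat p_0(\hat g_\ell)-p_0|\le n^{-1/2}T_n\|\psi_0^{\hat g_\ell}\|\to_P0.
\end{equation}
The first statement holds by continuity, since $\hat\Omega_{\rm reg}\to_P\Omega$ and $\Omega$ is positive definite. The second follows from eq.~\eqref{eq:score} and Assumption~\ref{ass:nuisance}, and the third from the lemma. In particular, eq.~\eqref{eq:hybrid} is well defined on an event of probability tending to one, on which we now work.

Consider the two elements of $S$ given by
\[
\hat\phi=\sum_{\ell=1}^m\hat\lambda_\ell\,
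\frac{\psi_1^{\hat g_\ell}-R\psi_0^{\hat g_\ell}}{\hat p_0(\hat g_\ell)},
\qquad
\phi^*=\sum_{\ell=1}^m\lambda^*_\ell\,
\frac{\psi_1^{g_\ell}-R\psi_0^{g_\ell}}{p_0}.
\]
By eq.~\eqref{eq:consistency}, the first sum converges to the second term by term, so $\|\hat\phi-\phi^*\|\to_P0$. Every numerator has $P$-mean $p_1-Rp_0=0$, so $P\hat\phi=P\phi^*=0$. Since the weights sum to one, the sample mean of $\hat\phi$ is exactly $\RH-R$. Thus $\sqrt n(\RH-R)=\G_n\hat\phi$, and the lemma gives
\begin{equation}
\label{eq:main}
\bigl|\sqrt n(\RH-R)-\G_n\phi^*\bigr|
=|\G_n(\hat\phi-\phi^*)|
\le T_n\|\hat\phi-\phi^*\|\to_P0.
\end{equation}
The function $\phi^*=\sum_\ell\lambda_\ell^*\phi_\ell$ is fixed and has variance $\sigma^2=(\lambda^*)^\T\Omega\lambda^*$. The scalar central limit theorem gives $\G_n\phi^*\rightsquigarrow N(0,\sigma^2)$, and by eq.~\eqref{eq:main} the limit of $\sqrt n(\RH-R)$ is the same.

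Finally, the formula for $\lambda^*$ gives $\sigma^2=1/(\one^\T\Omega^{-1}\one)$ and $\Omega\lambda^*=\sigma^2\one$. Hence
\[
0\le\|\phi_\ell-\phi^*\|^2
=\Omega_{\ell\ell}-2(\Omega\lambda^*)_\ell+\sigma^2
=\Omega_{\ell\ell}-\sigma^2.\qedhere
\]
\end{proof}

\subsection{Cross-fitted nuisance estimation}
\label{app:crossfit}
Theorem~\ref{thm:direct} remains true when Assumption~\ref{ass:nuisance} is replaced by its foldwise version. Split the indices, independently of the data, into a fixed number of folds $I_1,\ldots,I_V$. Suppose that $\hat h^{(-v)}$ is fitted without fold $v$ and that $\|\hat h^{(-v)}(\cdot,a)-h^\dagger(\cdot,a)\|\to_P0$ for all $a$ and $v$. Put $\hat g_{1v}=\hat h^{(-v)}$ and $\hat g_{\ell v}=g_\ell$ for $\ell\ge2$. In eq.~\eqref{eq:hybrid}, replace $\hat p_a(\hat g_\ell)$ by
\[
\hat p_{a\ell}=\frac1n\sum_{v=1}^V\sum_{i\in I_v}\psi_a^{\hat g_{\ell v}}(Z_i).
\]

\begin{proof}[Proof of Theorem~\ref{thm:direct} with cross-fitting]
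Write $\G_n=\sum_v\G_{nv}$, where $\G_{nv}u=n^{-1/2}\sum_{i\in I_v}\{u(Z_i)-Pu\}$. Let $S_v$ be the space $S$ with $\hat h^{(-v)}$ in place of $\hat h$. Given the partition and the training data of $\hat h^{(-v)}$, the observations in fold $v$ are independent with law $P$. Since $|I_v|\le n$, the proof of Lemma~\ref{lem:span} gives $|\G_{nv}u|\le T_{nv}\|u\|$ on $S_v$, with $\E(T_{nv}^2)\le2m+2$. Therefore
\[
|\hat p_{0\ell}-p_0|\le n^{-1/2}\sum_vT_{nv}\|\psi_0^{\hat g_{\ell v}}\|\to_P0.
\]
It follows that the functions $\hat\phi_v=\sum_\ell\hat\lambda_\ell(\psi_1^{\hat g_{\ell v}}-R\psi_0^{\hat g_{\ell v}})/\hat p_{0\ell}\in S_v$ satisfy $\|\hat\phi_v-\phi^*\|\to_P0$. They have $P$-mean zero, so $\sqrt n(\RH-R)=\sum_v\G_{nv}\hat\phi_v$ and
\[
\bigl|\sqrt n(\RH-R)-\G_n\phi^*\bigr|\le\sum_vT_{nv}\|\hat\phi_v-\phi^*\|\to_P0.
\]
This takes the place of eq.~\eqref{eq:main}, and the rest of the proof is unchanged.
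\end{proof}

\subsection{The componentwise hybrid RR-AIPW estimator}
\begin{proof}[Proof of Theorem~\ref{thm:separate}]
Keep $S$ and $T_n$ from Appendix~\ref{app:direct}. The last two statements in eq.~\eqref{eq:consistency} do not involve $\Omega$ and still hold. By continuity, $\hat\lambda_\theta\to_P\lambda_\theta^*$ and $\hat\lambda_0\to_P\lambda_0^*$, so $\hat D\to_Pp_0$. Now take
\begin{align*}
\hat\phi&=\frac1{\hat D}\sum_{\ell=1}^m
\bigl\{\hat\lambda_{\theta\ell}(\psi_1^{\hat g_\ell}-\psi_0^{\hat g_\ell})
-(R-1)\hat\lambda_{0\ell}\psi_0^{\hat g_\ell}\bigr\},\\
\phi^*&=\frac1{p_0}\sum_{\ell=1}^m
\bigl\{\lambda^*_{\theta\ell}(\psi_1^{g_\ell}-\psi_0^{g_\ell})
-(R-1)\lambda^*_{0\ell}\psi_0^{g_\ell}\bigr\}.
\end{align*}
Both functions lie in $S$, and both have $P$-mean zero because $\theta=(R-1)p_0$. The sample mean of $\hat\phi$ is $\RS-R$, and $\|\hat\phi-\phi^*\|\to_P0$ term by term. Hence eq.~\eqref{eq:main} holds with $\RS$ in place of $\RH$. The central limit theorem gives a centred normal limit with variance $\Var\{\phi^*(Z)\}$, which equals $V_{\rm sep}$ because $R-1=\theta/p_0$.
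\end{proof}

\end{document}
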